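# Approximating Stochastic Set Cover with Few States Nearly to the Hereditary Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Deshpande et al., in an analysis completed by Hellerstein and Kletenik, obtained a $k(\ln R+1)$ approximation bound for Stochastic Submodular Cover with integer utilities, $k$ states per item, and single-item utility at most $R$. Bounds of this kind take no advantage of geometry, even in the standard application of covering locations with unreliable sensors. For coverage utilities with independent states, we give a randomized polynomial-time algorithm with approximation ratio $O(\alpha\log^2(2k)\log^3\lambda)$. Here $\lambda\le 2+\ln(mn)$ for $m$ elements and $n$ items, and $\alpha$ is the hereditary integrality gap of the ordinary, deterministic set cover LP on the sets that can occur as states. The algorithm does not need to know $\alpha$. When $k$ is constant and the sets are disks in the plane, the ratio is $O((\log\log mn)^3)$, whereas previous guarantees were logarithmic. Our bound holds against the element-by-element form of the Neighbor Property LP, and it allows elements that may turn out to be uncoverable.

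## 1. Introduction

Goemans and Vondrák (2006) studied Stochastic Set Cover, which is the coverage case of the Stochastic Submodular Cover problem of Golovin and Krause (2011). There are $m$ elements and $n$ items. Each item is independently in one of $k$ states, and its state determines the set of elements that it covers. We pay for an item before learning its state, and we cannot choose it twice. The task is to choose items adaptively, at minimum expected cost, until the elements are covered. In the usual example the elements are locations and the items are sensors that may be broken. Section 2 gives the precise definitions.

The main known guarantees are for the Adaptive Greedy algorithm. Deshpande, Hellerstein, and Kletenik (2016) gave the bound $k(\ln R+1)$, where in our setting $R$ is the size of the largest set. They compared the algorithm with an LP built on the *Neighbor Property*: whether an item is chosen cannot depend on its own state. Hellerstein and Kletenik (2018) completed that analysis and extended it to real-valued utilities. Hellerstein, Kletenik, and Parthasarathy (2021) proved a bound that specializes to $\ln m+1$. Parthasarathy (2018) gave an $O(\log mn)$ bound for *imperfect coverage*, where some elements may be covered by no item.

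For arbitrary sets the logarithm is unavoidable unless P = NP (Dinur & Steurer, 2014). The regions covered by sensors are not arbitrary, however. Deterministic weighted cover by disks has a constant-factor approximation, obtained by LP rounding (Chan, Grant, Könemann, & Sharpe, 2012, building on Varadarajan, 2010). Adaptive Greedy does not benefit from such structure. Given singletons of costs $1,1/2,\ldots,1/m$ and one set of cost $1+\varepsilon$ containing everything, it pays more than $\ln m$, and these sets can all be realized as disks. This leaves the question of whether good deterministic rounding is of any use once the items are random.

We show that it is, for every set system. Let $\alpha$ be the largest integrality gap of the weighted set cover LP over all subsystems of the sets that occur as states. Let $f$ be the largest expected number of items covering an element, and let $\lambda=2+\min\{f,\ln(mn)\}$. We give a randomized polynomial-time algorithm with approximation ratio

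$$O\big(\alpha\,\log^2(2k)\,\log^3\lambda\big).$$

Costs and probabilities are arbitrary, and imperfect coverage is allowed. The algorithm uses only linear programming and independent sampling, and needs no rounding procedure for the set system. One always has $\alpha\le\ln R+1$ (Chvátal, 1979), but $\alpha$ is constant for intervals, disks, and halfspaces in $\mathbb R^3$. For these families and constant $k$, the ratio is $O((\log\log mn)^3)$. To our knowledge, no sublogarithmic ratio was previously published even for disks that are either working or broken.

The guarantee holds against the Neighbor Property LP, written with one constraint per element and state vector. Against that LP, a factor of $\alpha$ is necessary, and so is a factor of $\ln k$. Thus for constant $k$, the deterministic gap determines the worst stochastic gap of a class of set systems closed under taking subsystems, up to a factor of $O((\log\log mn)^3)$.

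The main obstacle is that there is no single fractional cover to round. When the items assigned to an element fail, the fractional solution must move to other items. This can happen many times, and rounding each new solution separately brings back the logarithm. We therefore keep a nondecreasing *cap* on each item's fractional value and round only the increases in the caps. The Neighbor Property bounds their total cost. Small fractional values are postponed, averaged over all rounds, and rounded once at the end.

Several ingredients have precedents.

- Fractional covers derived from the selection probabilities of an optimal strategy appear in Goemans and Vondrák (2006) and in Agarwal, Assadi, and Khanna (2019).
- Our rule for raising caps is a piecewise-linear form of the entropic regularization used in online covering (Buchbinder, Chen, & Naor, 2014). Kesselheim, Molinaro, Patton, and Singla (2026) use posterior expectations of an optimum in online problems.
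- We group the increases into dyadic blocks, as in Bentley and Saxe (1980).
- Our sampling lemma uses a second, imaginary sample, as in the $\varepsilon$-net theorem (Haussler & Welzl, 1987). For deterministic systems of small shallow cell complexity, Mustafa (2019) and Aarts and Shmoys (2023) analyze algorithms that sample and then resample.

Integrality gaps have also been transferred to capacitated covering (Chakrabarty, Grant, & Könemann, 2010) and partial covering (Inamdar & Varadarajan, 2018). Bhore, Gupta, and Kumar (2026) carry geometric rounding over to online covering. In those problems, a set is known before it is bought.

Our results require independent states and coverage utilities. We do not treat general submodular utilities. We also do not know whether the factor $\log^3\lambda$ can be removed, which would give a constant ratio for unreliable disks.

## 2. Definitions and Background

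Let $\mathcal N=\{1,\ldots,n\}$ be the items, where $n\ge2$, and let $\mathcal U$ be a set of $m$ elements. Item $j$ has cost $c_j>0$ and a random state $x_j\in\{1,\ldots,k\}$, which equals $\ell$ with probability $p_{j,\ell}$. The states are independent. Let $V$ be the set of *pairs* $v=(j,\ell)$ with $p_v>0$, and let $V_j$ be the pairs of item $j$. Each pair $v$ covers a set $S_v\subseteq\mathcal U$. The input lists these sets and the rational costs and probabilities. We consider only state vectors $x$ of positive probability. We write $\log$ for the base-2 logarithm.

Let $a_{je}=P(e\in S_{j,x_j})$, so that $f=\max_e\sum_j a_{je}$.

We use $F$ for the set of items chosen so far. An element $e$ is *open* if no chosen item covers it and $a_{je}>0$ for some $j\notin F$. The set of open elements can only shrink. A strategy must continue until no element is open, and $\mathsf{OPT}$ denotes the minimum expected cost of doing so. If every state vector covers $\mathcal U$, this is Stochastic Submodular Cover with utility equal to the number of covered elements. Otherwise it is the imperfect coverage problem.

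A *history* $\mathcal H$ records the random bits used so far, the chosen items, and their states. Conditioned on a history, the unchosen items remain independent and keep their original distributions.

A *fractional cover* of $U\subseteq\mathcal U$ by $W\subseteq V$ is a vector $\xi\in\mathbb R_{\ge0}^W$ with $\sum_{v\in W:\,e\in S_v}\xi_v\ge1$ for all $e\in U$. The *hereditary integrality gap* $\alpha$ is the least number $\alpha\ge1$ with the following property: for all such $U,W,\xi$ and all weights $w\ge0$, some $C\subseteq W$ covers $U$ and satisfies

$$w(C)\le\alpha\sum_{v\in W}w_v\xi_v .$$

This parameter depends only on the family of sets. It does not depend on the costs, the values of the probabilities, or the grouping of sets into items.

Our algorithms use coins with rational biases. With fair coins, the running times hold in expectation.

## 3. A Bound Depending on the Range of the Costs

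In this section we prove a bound in which $\ln(mn)$ is replaced by $\ln(m\Lambda)$, where $\Lambda=\sum_jc_j/\min_jc_j$. We first describe the LP lower bound. We then develop a sampling procedure and use it in the main algorithm.

### 3.1 Background on the Neighbor Property

The following program is the LP of Deshpande et al. (2016), with one covering constraint per element in place of their constraints for a general utility function. It appears only in the analysis.

$$
\begin{array}{ll}
\text{Minimize } \sum_j c_j\,E[z_j(x)] & \\
\text{s.t.} & \\
\sum_{j:\,e\in S_{j,x_j}} z_j(x)\ge1 & \forall x,\ \forall e\in\bigcup_jS_{j,x_j}\\
z_j(x)=z_j(x') & \forall j,\ \forall x,x' \text{ differing only in position } j\\
z_j(x)\ge0 & \forall j,x
\end{array}
$$

Let $\mathsf{LP}$ be its optimal value. A decision tree follows the same path on $x$ and $x'$ until it chooses the item on which they differ. Hence the indicators of the items it chooses form a feasible solution, and $\mathsf{LP}\le\mathsf{OPT}$.

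Fix an optimal solution $z$. Its entries are at most 1, since truncation preserves feasibility. We also have

$$z_j(x)=1\quad\text{if } a_{je}>0 \text{ and no item covers } e \text{ in } x. \tag{1}$$

To see this, change $x_j$ to a state that covers $e$. The value of $z_j$ is unchanged, and it is now the only term in the constraint for $e$.

For a history $\mathcal H$ and an open element $e$, let $\beta_e=1-\prod_{j\notin F}(1-a_{je})$ be the probability that some unchosen item covers $e$. Define $\mathcal P(\mathcal H)$ to be the set of $q\in[0,1]^{\mathcal N}$ that vanish on $F$ and satisfy, for every open $e$,

$$\sum_{j\notin F}a_{je}q_j\ge\beta_e, \tag{2}$$

$$q_j\ge1-\beta_e\quad\text{for all } j\notin F \text{ with } a_{je}>0. \tag{3}$$

This polytope has polynomial size.

**Lemma 1.** *Let $z^{\mathcal H}_j=E[z_j(x)\mid\mathcal H]$ for $j\notin F$, and $z^{\mathcal H}_j=0$ for $j\in F$. Then $z^{\mathcal H}\in\mathcal P(\mathcal H)$. If some element is open initially, then $\mathsf{LP}\ge\frac12\min_jc_j$.*

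*Proof.* Condition on $\mathcal H$, and let $e$ be open. With probability $\beta_e$, some unchosen item covers $e$, and then
$$\sum_{j\notin F}z_j(x)\,\mathbf 1[e\in S_{j,x_j}]\ge1.$$
By the Neighbor Property, the two factors in each term are independent. Taking expectations gives (2). With probability $1-\beta_e$, no item covers $e$, so (1) gives (3).

For the last claim, take the empty history and an open element. One of (2) and (3) implies $\sum_jE[z_j(x)]\ge1/2$. □

### 3.2 The Sampling Lemmas

The first lemma concerns a single non-adaptive sample. It says that an element missed by the sample has all but a bounded amount of its remaining sampling probability in a cheap subvector. This is the only lemma in this section that uses the definition of $\alpha$ directly.

**Lemma 2.** *Let $w,\pi\in\mathbb R^V_{\ge0}$ with $\pi(V_j)\le1$ for all $j$, and let $s\ge1$. Form $X\subseteq V$ by independently taking at most one pair from each $V_j$, with $P(v\in X)=\pi_v$. Call $v\in V_j$ free if $X\cap V_j=\emptyset$. There is a vector $d$, depending on $X$, such that $0\le d\le\pi$,*

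$$E[w\cdot d]\le\frac{\alpha}{s}\,w\cdot\pi,$$

*and every element $e$ not covered by $X$ satisfies $\sum_{v\text{ free}:\,e\in S_v}(\pi_v-d_v)\le s$.*

*Proof.* For disjoint $A,B,Z\subseteq V$, let $G(A,B,Z)$ be the minimum of $w(D)$ over all $D\subseteq B\cup Z$ with the following property:

> Every element not covered by $A\cup(D\cap Z)$ is covered by fewer than $s$ pairs of $(B\cup Z)\setminus D$.

The choice $D=B\cup Z$ is always feasible.

Fix $A,B,Z$ and a pair $v$ outside all three. Write $g=G(A,B,Z)$. Let $g_A^v$, $g_B^v$, and $g_Z^v$ be the values of $G$ after adding $v$ to $A$, $B$, and $Z$ respectively. Adding $v$ to $A$ can only remove requirements. Adding it to $B$ can only strengthen them, and this can be undone by putting $v$ in $D$. Thus

$$g_A^v\le g\le g_B^v\le g+w_v. \tag{4}$$

Consider an optimal $D$ for $g_Z^v$. If $v\in D$, then $D\setminus\{v\}$ is feasible for $g_A^v$. If $v\notin D$, then $D$ is feasible for $g_B^v$. Hence $g_Z^v\ge\min\{g_A^v+w_v,\ g_B^v\}$. By (4), both terms in the minimum are at least $g_A^v+g_B^v-g$. Therefore

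$$(g_A^v-g)+(g_B^v-g)\le g_Z^v-g. \tag{5}$$

Let $X'$ be an independent copy of $X$, and let $Y$ consist of the pairs of $X'$ that are free with respect to $X$. Use subscripts to restrict these sets to a range of items, and define

$$G_i=E\big[G(X_{\le i},Y_{\le i},X_{>i})\big],\qquad 0\le i\le n.$$

We claim that $G_i\le G_{i-1}$. Condition on $X$ and $X'$ outside item $i$, and take $(A,B,Z)=(X_{<i},Y_{<i},X_{>i})$. The conditional expectation corresponding to $G_i$ is

$$
\begin{aligned}
&g+\sum_{v\in V_i}\pi_v(g_A^v-g)+(1-\pi(V_i))\sum_{v\in V_i}\pi_v(g_B^v-g)\\
&\quad\le g+\sum_{v\in V_i}\pi_v\big[(g_A^v-g)+(g_B^v-g)\big] &&\text{since } g_B^v\ge g\\
&\quad\le g+\sum_{v\in V_i}\pi_v(g_Z^v-g) &&\text{by (5).}
\end{aligned}
$$

The last expression is the conditional expectation corresponding to $G_{i-1}$, which proves the claim.

Giving value $1/s$ to each pair of $X$ fractionally covers all elements that $X$ covers at least $s$ times. By the definition of $\alpha$, these elements have a cover $D\subseteq X$ with $w(D)\le(\alpha/s)w(X)$. This $D$ is feasible for $G(\emptyset,\emptyset,X)$. Consequently,

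$$E[G(X,Y,\emptyset)]=G_n\le G_0\le\frac{\alpha}{s}\,w\cdot\pi .$$

Now let $D\subseteq Y$ be optimal for $G(X,Y,\emptyset)$, and put $d_v=P(v\in D\mid X)$. Then $0\le d\le\pi$ and $E[w\cdot d]=G_n$. For free $v$, we have $P(v\in Y\setminus D\mid X)=\pi_v-d_v$. An element missed by $X$ is always covered by fewer than $s$ pairs of $Y\setminus D$. Averaging over $Y$ proves the last assertion. □

We next turn this into an operation on items. For $y\in\mathbb R^V_{\ge0}$, define

$$\hat y_j=\max_{v\in V_j}y_v,\qquad \|y\|=\sum_jc_j\sum_{v\in V_j}y_v,\qquad M_e(y)=\sum_{j\notin F}\ \sum_{v\in V_j:\,e\in S_v}p_vy_v.$$

The *mass* $M_e(y)$ always refers to the current set $F$. It can only decrease as items are chosen.

A *trial* with parameters $(y,s,\delta)$, where $s\ge1$ and $\delta>0$, has two steps.

1. Choose each unchosen item $j$ independently with probability $\min\{1,s\hat y_j/\delta\}$.
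2. Solve an LP to find $y'$ minimizing $\|y'\|$, subject to $0\le y'\le y$ and $M_e(y-y')\le\delta$ for every element $e$ that is still open.

**Lemma 3.** *Conditioned on any preceding history, a trial has expected cost at most $(s/\delta)\,c\cdot\hat y$, and $E\|y'\|\le(\alpha/s)\|y\|$. After the trial, $M_e(y)\le n\delta/s$ for all $e$.*

*Proof.* Let $\tau=s/\delta$. The cost bound is immediate. Each item left unchosen has $\hat y_j<1/\tau$, which gives the last claim.

Let $I$ be the set of previously unchosen items with $0<\tau\hat y_j<1$. For $v\in V_j$, put $w_v=c_j/p_v$. Put $\pi_v=\tau p_vy_v$ if $j\in I$, and $\pi_v=0$ otherwise. For the analysis, whenever the trial chooses $j\in I$ and observes the pair $v$, place $v$ in $X$ with probability $y_v/\hat y_j$. Then $X$ has the distribution in Lemma 2.

Take $d$ from that lemma and set $\tilde y_v=d_v/(\tau p_v)$, so that $0\le\tilde y\le y$. An item that remains unchosen either has $\hat y_j=0$, or belongs to $I$ and has only free pairs. An element that remains open is not covered by $X$. For such an element,

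$$M_e(y-\tilde y)\le\frac1\tau\sum_{v\text{ free}:\,e\in S_v}(\pi_v-d_v)\le\frac s\tau=\delta.$$

Thus $\tilde y$ is feasible in Step 2, and

$$E\|y'\|\le E\|\tilde y\|=\frac{E[w\cdot d]}{\tau}\le\frac{\alpha}{s}\cdot\frac{w\cdot\pi}{\tau}\le\frac{\alpha}{s}\|y\|.\qquad\square$$

Algorithm 1 repeats trials until very little of the vector remains. Its inputs are $q\in\mathbb R_{\ge0}^{\mathcal N}$ and $\varepsilon>0$. Let $\kappa=\lceil\log(2k)\rceil$.

```
y_v ← q_j for every item j and every v ∈ V_j
for i = 1, …, κ + ⌈log(2n)⌉ do                 // stage i
    δ_i ← ε/(4κ) if i ≤ κ, and ε·2^(κ−i−2) otherwise
    for s = 1, 2, 4, … do
        perform a trial (y, s, δ_i), obtaining y′
        if ‖y′‖ ≤ ‖y‖/4 then leave the inner loop
    end for
    y ← y′
end for
```
**Algorithm 1:** Sieve$(q,\varepsilon)$

**Lemma 4.** *Sieve$(q,\varepsilon)$ runs in polynomial time. Conditioned on any preceding history, its expected cost is $O(\alpha\kappa^2/\varepsilon)\,c\cdot q$. When it finishes, and at all later times, every open element $e$ satisfies*

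$$\sum_{j\notin F}a_{je}q_j\le\varepsilon.$$

*Proof.* By Lemma 3, $y'=0$ is feasible once $s\ge n$. So each stage has $O(\log n)$ trials. The vector $y$ enters the LP only through its right-hand side. If we take basic solutions, the bit length therefore grows by an additive polynomial amount per stage. This proves the time bound.

Let $y^i$ be the vector after stage $i$, and let $y^0$ be the initial vector. An element that is open after the procedure was open throughout it, so $M_e(y^{i-1}-y^i)\le\delta_i$ for every $i$. The $\delta_i$ sum to at most $\varepsilon/2$. The last one is at most $\varepsilon/(8n)$, so by Lemma 3 the final vector has mass at most $\varepsilon/8$. Adding these bounds gives $\sum_{j\notin F}a_{je}q_j=M_e(y^0)\le\varepsilon$.

For the cost, let $s_0$ be the power of two in $[16\alpha,32\alpha)$. By Lemma 3 and Markov's inequality, a trial with $s\ge s_0$ ends its stage with conditional probability at least $3/4$. The expected sum of the values of $s$ used in one stage is therefore at most

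$$s_0+\sum_{r\ge0}2^rs_0\,4^{-r}=3s_0<96\alpha.$$

So stage $i$, started with vector $y$, has expected cost at most $96\alpha\,(c\cdot\hat y)/\delta_i$.

We always have $c\cdot\hat y\le c\cdot q$. Since $\|y^0\|\le k\,c\cdot q$, at the start of stage $\kappa+r$ we also have $c\cdot\hat y\le\|y\|\le4^{1-r}c\cdot q$. The total expected cost is thus at most

$$\frac{96\alpha\,c\cdot q}{\varepsilon}\Big(4\kappa^2+\sum_{r\ge1}2^{r+2}4^{1-r}\Big)=\frac{96\alpha(4\kappa^2+16)}{\varepsilon}\,c\cdot q.\qquad\square$$

Sieve need not cover an element of large mass. It may instead use up that mass by choosing items that fail to cover the element. The main algorithm deals with this possibility.

### 3.3 The Algorithm and Its Two Lemmas

Let $\mu=\min\{f,\ln(m\Lambda)\}$. Let $L=2^h$ be the smallest power of two exceeding $8\mu+2$, so that $L\ge4$. Define the grid

$$\gamma_r=\frac1L\Big(1+\frac1L\Big)^r,\qquad r=0,1,2,\ldots$$

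Each item has a *level* $r_j$, initially 0, and a *cap* $u_j=\gamma_{r_j}$. In each round, the algorithm minimizes

$$\Psi(q)=\sum_jc_j\Big(q_j+\sum_{r\ge r_j}\max\{0,\ q_j-\gamma_r\}\Big)$$

over $\mathcal P(\mathcal H)$. This function charges extra for exceeding a cap. Because $(1+1/L)^L\ge2$, at most $Lh+1$ grid points lie in $[0,1]$. Hence the minimization is an LP of polynomial size. It is feasible by Lemma 1.

For $1\le t\le L$, let $2^b$ be the largest power of two dividing $t$, and define the *block* $B_t=\{t-2^b+1,\ldots,t\}$. We use two facts about blocks.

- Each round belongs to at most $h+1$ blocks, since blocks of equal length are disjoint.
- The interval $\{1,\ldots,t\}$ is a disjoint union of at most $h$ blocks $B_{t'}$ with $t'\le t$, one for each 1 in the binary expansion of $t$.

```
r_j ← 0 for every item j
for t = 1, …, L do                              // round t
    (a) q^t ← a minimizer of Ψ over P(H), for the current history H
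    (b) for every item j do
            raise r_j to the least r ≥ r_j with γ_r > q^t_j
            Δ^t_j ← the resulting increase in the cap u_j
        end for
    (c) choose every unchosen item with u_j > 1/2
    (d) Sieve( Σ_{i ∈ B_t} Δ^i , 1/(8h) )
end for
(e) q̄_j ← (1/L) Σ_t min{q^t_j, 1/L} for every item j
    Sieve( q̄ , 1/8 )
(f) if some element is open then choose all remaining items
```
**Algorithm 2:** Capped Rounding

The first lemma bounds the total cost of the vectors from which the inputs to Sieve are formed.

**Lemma 5.** $\displaystyle E\Big[c\cdot\bar q+\sum_{t=1}^Lc\cdot\Delta^t\Big]\le2(h+2)\,\mathsf{LP}.$

*Proof.* Fix a round $t$ and the history $\mathcal H$ at its start. Write $q=q^t$, and let $\nu^t_j$ be the increase in $r_j$ during this round. Thus $\nu_j^t$ counts the indices $r$, from the old level upward, with $\gamma_r\le q_j$. Since $\gamma_{r+1}-\gamma_r=\gamma_r/L$, we have

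$$\Delta^t_j\le\nu^t_jq_j/L. \tag{6}$$

Consider the function of $q_j$ that multiplies $c_j$ in $\Psi$. Its right slope at $q_j$ is $1+\nu_j^t$. Its left slope is at least $\max\{1,\nu_j^t\}$, because at most one grid point equals $q_j$. Both slopes therefore lie between $(1+\nu^t_j)/2$ and $1+\nu^t_j$.

By Lemma 1, the segment from $q$ to $z^{\mathcal H}$ lies in $\mathcal P(\mathcal H)$. Since $q$ is a minimizer, the derivative of $\Psi$ in that direction is nonnegative:

$$\sum_jc_j\sigma_j\,(z_j^{\mathcal H}-q_j)\ge0.$$

Here $\sigma_j$ is the right slope if $z_j^{\mathcal H}\ge q_j$, and the left slope otherwise. It follows that

$$
\begin{aligned}
\frac{c\cdot q}{L}+c\cdot\Delta^t
&\le\frac1L\sum_jc_j(1+\nu_j^t)\,q_j &&\text{by (6)}\\
&\le\frac2L\sum_jc_j\sigma_jq_j\ \le\ \frac2L\sum_jc_j\sigma_jz_j^{\mathcal H}\\
&\le\frac2L\sum_jc_j\,E\big[(1+\nu_j^t)\,z_j(x)\mid\mathcal H\big] &&\text{since }\mathcal H\text{ determines }\nu_j^t.
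\end{aligned}
$$

In every execution, the final level of each item is at most $Lh+1$. Hence $\sum_t(1+\nu^t_j)\le L(h+2)$. Take expectations, sum over $t$, and use $\bar q\le\frac1L\sum_tq^t$ to obtain the lemma. □

The second lemma shows that an element can stay open only if the chosen items had a large total probability of covering it.

**Lemma 6.** *If $e$ is open just before Step (f), then $\sum_{j\in F}a_{je}\ge L/8$. The expected cost of Step (f) is at most $2\,\mathsf{LP}$.*

*Proof.* Let $F_t$ be the set of chosen items after round $t$, with $F_0=\emptyset$, and let $u^t$ be the caps at that time. Let $F$ be the chosen set just before Step (f). Suppose $e$ is then open, so that it was open in every round.

At the start of each round, $\beta_e>1/2$. Otherwise (3) would give $q^t_j\ge1/2$ for every unchosen item that can cover $e$. Step (c) would choose all of these items, and $e$ would cease to be open. Thus by (2),

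$$\sum_{j\notin F_{t-1}}a_{je}q_j^t\ge\frac12. \tag{7}$$

We have $u^t_j-1/L=\sum_{i\le t}\Delta^i_j$. This sum splits into at most $h$ block sums, each of which has been passed to Sieve by the end of round $t$. Lemma 4 gives

$$\sum_{j\notin F_t}a_{je}\,(u^t_j-1/L)\le h\cdot\frac1{8h}=\frac18. \tag{8}$$

In (7), use $q^t_j\le1$ for the items chosen in round $t$. For the other items, use $q_j^t\le\min\{q_j^t,1/L\}+(u_j^t-1/L)$. Together with (8), this yields

$$\frac38\le\sum_{j\in F_t\setminus F_{t-1}}a_{je}+\sum_ja_{je}\min\{q_j^t,1/L\}.$$

Averaging over the $L$ rounds,

$$\frac38\le\frac1L\sum_{j\in F}a_{je}+\sum_{j\in F}a_{je}\bar q_j+\sum_{j\notin F}a_{je}\bar q_j\le\frac2L\sum_{j\in F}a_{je}+\frac18.$$

The last inequality uses $\bar q_j\le1/L$ and the guarantee of Sieve in Step (e). This proves the first claim.

If $\mu=f$, then $L/8>f$, so Step (f) never chooses an item. Suppose instead that $\mu=\ln(m\Lambda)$. Reveal the chosen items one at a time, and consider

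$$\mathbf 1[e\text{ is uncovered}]\cdot\exp\Big(\sum_{j\in F}a_{je}\Big).$$

This quantity starts at 1. It is a supermartingale, because $(1-a)\exp(a)\le1$. So $e$ is open before Step (f) with probability at most $\exp(-L/8)\le1/(m\Lambda)$. By a union bound, the expected cost of the step is at most $\sum_jc_j/\Lambda=\min_jc_j$. If some element is open initially, this is at most $2\,\mathsf{LP}$ by Lemma 1. If none is, the step costs nothing. □

We can now add up the costs. An item chosen in Step (c) has $\sum_t\Delta^t_j>1/2-1/L\ge1/4$. Those items therefore cost at most $4\sum_tc\cdot\Delta^t$ in total. By Lemma 4 and the first fact about blocks, all executions of Step (d) together have expected cost

$$O(\alpha\kappa^2h)\cdot(h+1)\cdot E\Big[\sum_tc\cdot\Delta^t\Big].$$

Step (e) has expected cost $O(\alpha\kappa^2)\,E[c\cdot\bar q]$. Step (f) ensures that no element remains open. Applying Lemmas 5 and 6 gives the following theorem.

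**Theorem 1.** *For Stochastic Set Cover with independent states, Capped Rounding runs in polynomial time and has expected cost*

$$O\big(\alpha\log^2(2k)\log^3(2+\mu)\big)\cdot\mathsf{LP},\qquad\text{where }\mu=\min\{f,\ln(m\Lambda)\}.$$

## 4. The $O(\alpha\log^2(2k)\log^3\lambda)$ Bound

The quantity $\Lambda$ can be exponential in the input size. We remove it by considering one range of costs at a time.

Scale the costs so that the smallest is 1. The algorithm proceeds in *epochs* $i=1,2,\ldots$. At the start of epoch $i$, every item of cost at most $n^{i-2}$ has been chosen, and no item of cost at least $n^i$ has been chosen. Call the latter items *expensive*.

Form an instance $\mathcal I_i$ on the currently uncovered elements. Its items are the unchosen items that are not expensive. If there are expensive items, add one artificial *exit item* of cost $n^i$. The exit item has a single state, whose set $S_0$ consists of the uncovered elements $e$ with $a_{je}>0$ for some expensive $j$.

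Run Capped Rounding on $\mathcal I_i$. If it finishes without asking for the exit item, no element of the original instance is open, and we stop. If it asks for the exit item, abandon the run, choose all remaining items of cost at most $n^{i-1}$, and begin epoch $i+1$. These items together cost at most $n^i$. Thus the real cost of an epoch is at most the cost of a complete run on $\mathcal I_i$. The conditions at the start of the next epoch hold, and the number of epochs is polynomial in the input size.

**Lemma 7.** *The instance $\mathcal I_i$ has hereditary integrality gap at most $\alpha+1$. If $\mathcal H$ is the history at the start of epoch $i$, then*

$$\mathsf{LP}(\mathcal I_i)\le\sum_{j:\,c_j>n^{i-2}}\min\{c_j,n^i\}\;E[z_j(x)\mid\mathcal H].$$

*Proof.* Take a fractional cover in a subsystem of $\mathcal I_i$, and let $\xi_0$ be its value on $S_0$. If $\xi_0\ge1/(\alpha+1)$, select $S_0$ and round the rest of the fractional cover on the elements outside $S_0$. Otherwise discard $S_0$, multiply the other values by $(\alpha+1)/\alpha$, and round them. Either way, the loss is at most a factor of $\alpha+1$.

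For the second claim, let $x$ be a state vector of the original instance that is consistent with $\mathcal H$. Give each real item $j$ of $\mathcal I_i$ the value $z_j(x)$. Give the exit item the sum of $z_j(x)$ over all expensive $j$.

Consider an element $e$ that some item of $\mathcal I_i$ covers under $x$. If an item of the original instance covers $e$ in $x$, then the original constraint for $e$ implies the new one. Otherwise $e\in S_0$, and (1) shows that the exit item has value at least 1. So all covering constraints hold.

Now average these values over the states of the expensive items. Averaging preserves the covering constraints and the Neighbor Property, which is vacuous for the exit item. The result is feasible for the LP of $\mathcal I_i$, and its cost is at most the stated bound. □

In $\mathcal I_i$, the parameter $\Lambda$ is at most $(n+1)n^2$, and each element is covered by at most $f+1$ items in expectation. By Theorem 1, epoch $i$ therefore has conditional expected cost $O(\alpha\log^2(2k)\log^3\lambda)\cdot\mathsf{LP}(\mathcal I_i)$.

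For each item $j$,

$$\sum_{i\ge1:\ n^{i-2}<c_j}\min\{c_j,n^i\}\le4c_j.$$

Indeed, the terms with $n^i\le c_j$ form a geometric series of sum at most $2c_j$, and there are at most two other terms. By Lemma 7, the expected sum of $\mathsf{LP}(\mathcal I_i)$ over the epochs that occur is thus at most $4\,\mathsf{LP}$. This proves the main result.

**Theorem 2.** *Consider Stochastic Set Cover, with perfect or imperfect coverage, on $m$ elements and $n$ independent items with at most $k$ states each. Let $\alpha$ be the hereditary integrality gap of the sets that occur as states, and let $\lambda=2+\min\{f,\ln(mn)\}$. There is a randomized polynomial-time strategy, which is not given $\alpha$, whose expected cost is*

$$O\big(\alpha\log^2(2k)\log^3\lambda\big)\cdot\mathsf{LP}\ \le\ O\big(\alpha\log^2(2k)\log^3\lambda\big)\cdot\mathsf{OPT}.$$

Chan et al. (2012) showed that every weighted fractional cover of a finite point set by disks in the plane, or by halfspaces in $\mathbb R^3$, can be rounded with only an absolute constant loss. Both classes are closed under taking subsystems, so they have $\alpha=O(1)$. Intervals have $\alpha=1$, by total unimodularity.

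**Corollary 1.** *Suppose the states are independent, $k$ is constant, and the sets are all intervals on a line, all disks in the plane, or all halfspaces in $\mathbb R^3$, with empty sets allowed. Then Stochastic Set Cover has a randomized polynomial-time $O((\log\log mn)^3)$-approximation, for arbitrary costs and probabilities.*

Finally, any comparison with $\mathsf{LP}$ must depend on both $\alpha$ and $k$.

**Proposition 1.** *Every set system with hereditary integrality gap $\alpha$, and at least one nonempty set, has one-state instances on its subsystems with $\mathsf{OPT}/\mathsf{LP}$ arbitrarily close to $\alpha$. For every $k\ge2$, there is a $k$-state instance with imperfect coverage, $\alpha=1$, and $\mathsf{OPT}/\mathsf{LP}>\ln k$.*

*Proof.* With one state, the LP of Section 3.1 is the ordinary set cover LP. The first claim follows from the definition of $\alpha$, after slightly increasing any zero weights.

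For the second, take $k$ elements and $n$ unit-cost items, each covering one uniformly random element. All sets are singletons, so $\alpha=1$. As $n\to\infty$, $\mathsf{OPT}$ tends to the coupon collector expectation $k\sum_{i=1}^k1/i>k\ln k$.

Let $N_e^{-j}$ be the number of items other than $j$ that cover $e$, and set $z_j(x)=1/(1+\min_eN_e^{-j})$. This satisfies the Neighbor Property. If exactly $N\ge1$ items cover $e$, each has value at least $1/N$, so the solution is feasible. For any fixed $\varepsilon>0$, all the counts $N_e^{-j}$ are at least $(1-\varepsilon)n/k$, except with probability exponentially small in $n$. Hence $\limsup_{n\to\infty}\mathsf{LP}\le k$. □
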